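# Zero Modes of Holographic Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectra of the colored and uncolored $O(n)$ tensor models are mirror symmetric. We ask when the center of the mirror is itself an energy level, and answer this for every $n$. In the rank-three uncolored model it is a level if and only if $n\not\equiv3 \pmod 4$. In the Gurau-Witten model of odd rank $d\geq 3$ it is a level if and only if $n$ is even. We also show that the entire uncolored spectrum at $n$ reappears at $n+4$. The number of zero modes of the uncolored model is at least $2^{n^3/4}$ for even $n$. For $n\equiv1\pmod4$ it is at least $2^{n^3/8-O(n^2)}$, because of a hidden mirror symmetry of one charge sector. Finally, at rank three and large $n$, exponentially many zero modes survive the gauging of the $SO(n)$ groups, for even $n$ in the colored model and for $n\equiv0\pmod 4$ in the uncolored one.

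## 1 Introduction

The Gurau-Witten model [1] and its uncolored version [2] share the large-$N$ limit of the Sachdev-Ye-Kitaev (SYK) model, and involve no disorder. Their smallest cases were diagonalized by Krishnan, Sanyal and Bala Subramanian [3] and by Krishnan, Kumar and Sanyal [4]. Two features set these spectra apart from that of quartic SYK: an exact mirror symmetry, and large accidental degeneracies. The mirror was constructed for all $n$ in [4]. Whether the degeneracies persist at large $n$ was left open there.

The data contain a further puzzle. Place the center of the mirror at $E=0$, and call an eigenstate of that energy a *zero mode*. In the uncolored model with $n=2$, fourteen of the sixteen states are zero modes. For $n=3$ there are 34 distinct levels [4]. A symmetric set of even size does not contain zero, so this model has no zero mode at all. What is the rule for general $n$?

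Some further zero modes are known. There are 50 among the 140 singlets of the colored $n=2$ model [5], and 8 among the 36 singlets of the uncolored $n=4$ model [6]. For even $n$, special families in the uncolored model were found in [7, 8]. In particular, the formulas of [7] show that Fock states traceless in two of the three indices have zero energy. Restricting both indices to a null subspace gives $2^{n^3/8}$ such states. We know of no corresponding result for odd $n$, or for singlets at large $n$.

We proceed in two stages. The first is to decide existence. A congruence for $E^2$ excludes zero modes for some $n$, and an exact embedding of one spectrum in another supplies them for other $n$.

The second is to count. Here we use the fact that the trace of an operator anticommuting with the Hamiltonian bounds the number of zero modes. Combining such an operator with an ordinary symmetry to make the trace exponentially large is an idea we take from spin chains [9]. Related counts appear for a bipartite SYK model [10] and for the quantum breakdown model [11]. The ungauged models with even $n$ are a direct application of this idea, but the other cases need more. For odd $n\geq3$, all these traces vanish in the uncolored model, and we have to find a different mirror. In the singlet sector the trace is an integral with an integrand of varying sign, and we have to exclude cancellation.

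The results are collected in Tables 1 and 2 at the end of section 5.

## 2 The Models and their Mirrors

We represent $N$ Majorana fermions by Hermitian gamma matrices with $\gamma^2=1$, acting irreducibly on a space of dimension $2^{\lfloor N/2\rfloor}$. For odd $N$, the convention of [4] doubles all our degeneracies.

It is useful to let the three indices of the uncolored model have different ranges $n_1,n_2,n_3$. With $N=n_1n_2n_3$, set
$$
h(n_1,n_2,n_3)=\frac14\Big[\sum\gamma^{abc}\gamma^{ab'c'}\gamma^{a'bc'}\gamma^{a'b'c}-N(n_1-n_2+n_3)\Big],\qquad h_n=h(n,n,n). \tag{2.1}
$$
A term in which at least two of $a=a'$, $b=b'$, $c=c'$ hold equals $\pm1$, and the constant cancels these terms. Every other term is a product of four distinct gamma matrices. It occurs four times with the same sign, since we may exchange primed and unprimed letters in any two of the three pairs. So $h_n$ is a sum of
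$$
M=\tfrac14n^3(n-1)^2(n+2) \tag{2.2}
$$
Hermitian monomials with coefficients $\pm1$.

Exchanging the second and third tensor indices exchanges the last two factors in (2.1), and sends $h_n\to-h_n$. This is the mirror $S$ of [4]. A cyclic permutation of the indices permutes the last three factors cyclically, and identifies $h(n_1,n_2,n_3)$ with $h(n_2,n_3,n_1)$.

The Gurau-Witten model of odd rank $d\ge3$ has fields $\psi_0,\dots,\psi_d$, each consisting of $n^d$ gamma matrices. Each pair of colors $A,B$ shares one index, on which a group $O(n)_{AB}$ acts. The Hamiltonian is
$$
H=i^{(d+1)/2}\,\psi_0\psi_1\cdots\psi_d , \tag{2.3}
$$
with all shared indices summed. It is a sum of $M=n^{d(d+1)/2}$ Hermitian monomials, and its mirror is $\psi_0\to-\psi_0$.

In both models the weights of the Hilbert space under each $SO(n)$ have entries at most $n^{d-1}$, with $d=3$ in the uncolored case. By Weyl's dimension formula, every irreducible multiplet has dimension $e^{O(n^2\log n)}$ at fixed $d$. A degeneracy exponential in $n^3$ therefore requires exponentially many multiplets to coincide.

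## 3 Arithmetic and Periodicity of the Spectrum

This section establishes two facts:

- There is no zero mode in the uncolored model if $n\equiv3\pmod4$, or in the colored model if $n$ is odd.
- For all $n\ge1$, every eigenvalue of $h_n$ is an eigenvalue of $h_{n+4}$, with at least the same multiplicity.

### 3.1 A congruence

Write either Hamiltonian as a sum of monomials $\Gamma_1+\dots+\Gamma_M$. Each squares to one, and any two commute or anticommute. Hence
$$
\Big(\sum_i\Gamma_i\Big)^2=M+2Y,\qquad Y=\sum_{i<j,\ [\Gamma_i,\Gamma_j]=0}\Gamma_i\Gamma_j .
$$
In the standard representation by Pauli matrices, $Y$ has entries in $\mathbb Z[i]$, so its eigenvalues are algebraic integers. Thus for every energy level $E$,
$$
\tfrac12(E^2-M)\ \text{ is an algebraic integer.} \tag{3.1}
$$
A rational algebraic integer is an integer, so $E=0$ requires $M$ to be even. The number (2.2) is odd exactly when $n\equiv3\pmod4$, and $n^{d(d+1)/2}$ is odd exactly when $n$ is odd. This proves the first fact.

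### 3.2 Freezing a plane

Let $n_1\geq3$. Consider the subspace on which $\gamma^{1bc}\gamma^{2bc}=i$ for all $b,c$. (The choice $-i$ for all $b,c$ works in the same way.) It is an extreme eigenspace of the conserved charge $i\sum_{b,c}\gamma^{1bc}\gamma^{2bc}$, so $h$ preserves it. The matrices $\gamma^{abc}$ with $a\ge3$ act irreducibly on it. We say that the plane $(1,2)$ of the first index is *frozen*.

To find the restriction of $h$, we project each monomial onto this subspace. The projection vanishes if the monomial contains one of $\gamma^{1bc},\gamma^{2bc}$ without the other. Three kinds of terms remain:

- The terms with $a,a'\ge3$ give $h(n_1-2,n_2,n_3)$.
- There are $2n_2n_3(n_2-1)$ terms with $\{a,a'\}=\{1,2\}$, $c=c'$ and $b\ne b'$. Each equals $-(\gamma^{abc}\gamma^{a'bc})(\gamma^{ab'c}\gamma^{a'b'c})=1$.
- There are $2n_2n_3(n_3-1)$ terms with $\{a,a'\}=\{1,2\}$, $b=b'$ and $c\ne c'$. Each equals $(\gamma^{abc}\gamma^{a'bc})(\gamma^{abc'}\gamma^{a'bc'})=-1$.

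The restriction is therefore
$$
h(n_1-2,n_2,n_3)+s(n_2,n_3),\qquad s(x,y)=\tfrac12xy(x-y). \tag{3.2}
$$
By cyclic symmetry, freezing a plane of the second index gives the shift $s(n_3,n_1)$, and freezing a plane of the third gives $s(n_1,n_2)$.

### 3.3 From $n+4$ to $n$

Start with $h_{n+4}$ and freeze six planes in the following order.

| Index frozen | Remaining ranges | Shift |
|---|---|---|
| third | $(n+4,n+4,n+2)$ | $0$ |
| second | $(n+4,n+2,n+2)$ | $s(n+2,n+4)$ |
| third | $(n+4,n+2,n)$ | $s(n+4,n+2)$ |
| first | $(n+2,n+2,n)$ | $s(n+2,n)$ |
| second | $(n+2,n,n)$ | $s(n,n+2)$ |
| first | $(n,n,n)$ | $0$ |

The shifts cancel because $s$ is antisymmetric. So $h_{n+4}$ has an invariant subspace on which it equals $h_n$, which proves the second fact. Since $h_1=0$, zero modes exist for every $n\equiv1\pmod4$.

No period smaller than four works for all $n$. Indeed, by (3.1) a model with $n\equiv3\pmod 4$ shares no eigenvalue with any model with $n\not\equiv3\pmod 4$.

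## 4 Degeneracy at the Center

We now prove the following:

- For even $n$, the uncolored model has at least $2^{n^3/4}$ zero modes, and the colored model has at least $2^{dn^d/2}$.
- For $n\equiv1\pmod4$, the uncolored model has at least $2^{n^3/8-O(n^2)}$ zero modes.
- For $n\equiv3\pmod4$, each of $E=\pm1$ is a level of $h_n$, with degeneracy at least $2^{n^3/8-O(n^2)}$.

Together with section 3, the first statement completes the answer to the existence question.

### 4.1 Even $n$

A unitary $U$ that anticommutes with a Hamiltonian $H$ exchanges the eigenspaces of $E$ and $-E$. Only the kernel contributes to its trace, so
$$
\dim\ker H\ge|\mathrm{Tr}\,U| . \tag{4.1}
$$
If $U$ implements a rotation $g\in SO(N)$ of the fermions with angles $\theta_j$, the spinor character gives
$$
|\mathrm{Tr}\,U|=\prod_{j=1}^{\lfloor N/2\rfloor}|2\cos(\theta_j/2)| . \tag{4.2}
$$

Let $\sigma$ be the swap on $\mathbb R^n\otimes\mathbb R^n$. For even $n$, choose $R\in SO(n)$ with $R^2=-1$. In the uncolored model, $g=R\otimes\sigma$ reverses the sign of $h_n$ and satisfies $g^2=-1$. All its $n^3/2$ angles are $\pi/2$, so (4.2) equals $2^{n^3/4}$.

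In the colored model, combine $R\in O(n)_{01}$ with $\psi_0\to-\psi_0$. This rotation has $n^d$ angles equal to $\pi/2$ and $(d-1)n^d/2$ angles equal to zero, so (4.2) equals $2^{dn^d/2}$.

### 4.2 The same traces vanish for odd $n$

For $B,C\in O(n)$, conjugation by $1\otimes C$ takes $\sigma(B\otimes C)$ to $\sigma(CB\otimes1)$. Let $v_i$ be eigenvectors of $CB$ with eigenvalues $b_i$. The latter map sends $v_i\otimes v_j$ to $b_i\,v_j\otimes v_i$, so
$$
\det\big(1+z\,\sigma(B\otimes C)\big)=\prod_i(1+zb_i)\prod_{i<j}(1-z^2b_ib_j). \tag{4.3}
$$
For $n\geq3$ some pair $i<j$ has $b_ib_j=1$. For odd $n$, every $A\in O(n)$ has a real eigenvalue. So for odd $n\ge3$, both $1$ and $-1$ are eigenvalues of $g=A\otimes\sigma(B\otimes C)$. Whichever of $\pm g$ lies in $SO(N)$ has an angle $\pi$, and (4.2) vanishes. The mirror of [4], combined with any element of $O(n)^3$, detects none of the zero modes at odd $n\geq 3$.

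### 4.3 A hidden mirror

Let $n=2m+1\geq3$ and $L=nm^2$. Let $e_a$ be the standard basis of $\mathbb R^n$, and put $f_j=(e_{2j-1}+ie_{2j})/\sqrt2$ for $1\le j\le m$. Write $\gamma(v)$ for the complex linear extension of $e_a\otimes e_b\otimes e_c\mapsto\gamma^{abc}$. Let $Q_2$ and $Q_3$ be the conserved charges that act on the second and third index respectively, and give $f_j,\bar f_j,e_n$ the charges $1,-1,0$.

Consider the top eigenspace $\mathcal V$ of $Q_2+Q_3$. It is invariant under $h_n$. In $\mathcal V$, every mode with positive total charge is filled. The fermions that remain unfrozen are the neutral ones: the $n$ Majoranas $\gamma^{ann}$, and the $L$ complex fermions
$$
\chi^\dagger_{aij}=\gamma(e_a\otimes f_i\otimes\bar f_j)/\sqrt2 .
$$
Thus $\mathcal V$ is the Fock space of the $\chi$'s tensored with $\mathbb C^{2^m}$. The number operator $K=\sum\chi^\dagger\chi$ is conserved on $\mathcal V$, since it equals $Q_2$ there up to a constant.

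Expand $h_n$ in antisymmetrized products of neutral fermions, multiplied by products of frozen ones. Projecting onto $\mathcal V$ replaces each frozen product by its expectation value, which vanishes if the product is odd. We are left with a quartic, a quadratic and a constant part, each invariant under $SO(n)\times U(m)\times U(m)$.

The $\chi^\dagger$ form an irreducible representation of this group with nonzero $U(1)$ charge. The $\gamma^{ann}$ form a vector of $SO(n)$, which has no invariant antisymmetric form. By Schur's lemma, the quadratic part is a multiple of $K-L/2$. Hence
$$
h_n|_{\mathcal V}=h^{(4)}+\mu K+\mu' , \tag{4.4}
$$
where $h^{(4)}$ consists of the terms of $h_n$ in which all four fermions are neutral.

Now let $\rho=\mathrm{diag}(1,-1,\dots,1,-1,1)\in O(n)$, which exchanges $f_j$ with $\bar f_j$ and fixes $e_n$. The orthogonal map
$$
u\otimes v\otimes w\mapsto u\otimes\rho w\otimes\rho v
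$$
reverses the sign of $h_n$. It preserves the span of the neutral fermions and its orthogonal complement, so it also reverses the sign of $h^{(4)}$. On the neutral fermions it acts by
$$
\chi^\dagger_{aij}\to\chi^\dagger_{aji},\qquad \gamma^{ann}\to\gamma^{ann}. \tag{4.5}
$$
On the full Hilbert space this map reverses $Q_2+Q_3$, so it does not preserve $\mathcal V$. We therefore define a new unitary $\hat S$ on $\mathcal V$, which performs the permutation (4.5) and leaves the frozen modes alone. It commutes with $K$ and anticommutes with $h^{(4)}$. This is the hidden mirror.

To find $\mu$ and $\mu'$, look at the sectors $K=0$ and $K=L$. On each of them $\hat S$ is a scalar, so $h^{(4)}$ vanishes.

The sector $K=L$ is obtained by freezing all $m$ planes of the second index, and then all $m$ planes of the third. The remaining Hamiltonian is $h(n,1,1)=0$. By (3.2), the energy is $m\,s(n,n)+m\,s(n,1)=L$. The sector $K=0$ is obtained by freezing in the opposite order, and has energy $m\,s(n,n)+m\,s(1,n)=-L$. So
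$$
h_n|_{\mathcal V}=h^{(4)}+2K-L . \tag{4.6}
$$

The permutation (4.5) fixes $nm$ modes and exchanges $nm(m-1)/2$ pairs. Its trace on the sector $K=k$ is thus $2^mc_k$, where
$$
\sum_kc_kz^k=(1+z)^{p_+}(1-z)^{p_-},\qquad p_\pm=\tfrac12nm(m\pm1).
$$
Applying (4.1) to $h^{(4)}$ in each sector gives bounds for a ladder of equally spaced energies:
$$
\dim\ker\big(h_n-(2k-L)\big)\ \ge\ 2^m|c_k|,\qquad 0\le k\le L. \tag{4.7}
$$

It remains to estimate the central coefficients. Setting $z=e^{i\theta}$ and using Euler's beta integral, the middle coefficient of $(1+z)^{2a}(1-z)^{2b}$ has absolute value
$$
\binom{2a}{a}\binom{2b}{b}\Big/\binom{a+b}{a}\ \ge\ \frac{2^{a+b}}{(2a+1)(2b+1)} . \tag{4.8}
$$
Note that $(p_++p_-)/2=L/2=n(n-1)^2/8$.

If $n\equiv1\pmod8$, both $p_\pm$ are even, and (4.7) at $k=L/2$ gives $2^{n^3/8-O(n^2)}$ zero modes. If $n\equiv5\pmod8$, the same bound is inherited from $n-4$ by section 3.3.

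If $n\equiv3\pmod4$, exactly one of $p_\pm$ is odd. Multiply the generating function by the factor $1\pm z$ that makes both exponents even. Since $c_{L-k}=(-1)^{p_-}c_k$, the new middle coefficient is $2c_{(L+1)/2}$. Then (4.7) and (4.8) give the claimed degeneracy at $E=\pm1$.

## 5 Zero Modes of the Gauged Models

For holography one keeps only gauge singlets. We take $d=3$ and $n=2m$. As in [5, 6, 8], a singlet is a state invariant under $G=SO(n)^3$ in the uncolored model, or $G=SO(n)^6$ in the colored one. We show that, for all sufficiently large $n$:

- The colored model with $n$ even has at least $2^{3n^3/2-O(n^2\log n)}$ singlet zero modes.
- The uncolored model with $n\equiv0\pmod4$ has at least $2^{n^3/4-O(n^2\log n)}$ singlet zero modes.

So gauging does not change the leading exponents of section 4.1.

### 5.1 The singlet index

A $2\pi$ rotation in one plane of one $SO(n)$ rotates an even number of fermion planes, so the charges exponentiate to a representation $U(g)$ of $G$. The mirror normalizes $G$ and therefore preserves the singlet space. By (4.1), the number of singlet zero modes is at least $|\nu|$, where
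$$
\nu=\mathrm{Tr}_{\rm singlets}\,S=\int_G dg\ \mathrm{Tr}\big(S\,U(g)\big). \tag{5.1}
$$
Without the factor $S$, this is the integral used in [8] to count singlets.

Let $t_1,\dots,t_m$ be the cosines of the angles of an element of $SO(2m)$. By Weyl's integration formula their distribution is
$$
C_m\,\Delta(t)^2\prod_i d\lambda(t_i),\qquad C_m=\frac{2^{(m-1)^2}}{m!},\qquad d\lambda(t)=\frac{dt}{\pi\sqrt{1-t^2}},
$$
where $\Delta$ is the Vandermonde determinant. Both integrands will be built from the polynomial
$$
F(x,y,z)=\tfrac14(x^2+y^2+z^2+2xyz-1),
$$
which satisfies
$$
16F(\cos\alpha,\cos\beta,\cos\gamma)=\prod_\pm\big(2\cos\alpha+2\cos(\beta\pm\gamma)\big)=\prod_{\pm,\pm}2\cos\frac{\alpha\pm\beta\pm\gamma}2 . \tag{5.2}
$$

### 5.2 The colored model

The fermions of one color rotate by the angles $\alpha\pm\beta\pm\gamma$, with one angle taken from each of its three groups. By (5.2), each such triple contributes $16F$ to the trace.

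We may take $S$ to be the fermion parity of color 0. For that color it replaces the cosines of the half angles by sines, which flips the sign of one argument of $F$. With a suitable overall sign of $S$,
$$
\nu=2^{2n^3}C_m^6\int u\,\Pi\,d\lambda,\qquad u=\prod_{A<B}\Delta(t^{AB})^2, \tag{5.3}
$$
$$
\Pi=\prod_{i,j,k=1}^m F(-t^{01}_i,t^{02}_j,t^{03}_k)\,F(t^{01}_i,t^{12}_j,t^{13}_k)\,F(t^{02}_i,t^{12}_j,t^{23}_k)\,F(t^{03}_i,t^{13}_j,t^{23}_k).
$$
Here and below $d\lambda$ also denotes the product measure.

### 5.3 The uncolored model

Pairing the values of the first index identifies the Hilbert space with the exterior algebra of $\mathbb C^m\otimes\mathbb C^n\otimes\mathbb C^n$. We take $S$ to be the operator induced by $1\otimes\sigma$. If $A$ has angles $\theta_k$, then
$$
\mathrm{Tr}\big(S\,U(A,B,C)\big)=\prod_{k=1}^m e^{-in^2\theta_k/2}\det\big(1+e^{i\theta_k}\sigma(B\otimes C)\big).
$$
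Put $x_k=\cos\theta_k$, and let $y_j$ be the cosines of the angles of $CB$, which is again Haar distributed. By (4.3) and (5.2), the $k$-th factor is
$$
(-2i\sin\theta_k)^m\prod_j(2x_k+2y_j)\prod_{i<j}16F(1-2x_k^2,y_i,y_j).
$$
For odd $m$ this is odd in $\theta_k$, while the Weyl density is even, so $\nu=0$. For even $m$ we obtain
$$
\nu=2^{n^3/4}C_m^2\int u\,\Pi\,d\lambda,\qquad \Pi=\prod_k\prod_{i<j}F(1-2x_k^2,y_i,y_j), \tag{5.4}
$$
$$
u=\Delta(x)^2\Delta(y)^2\prod_k(1-x_k^2)^{m/2}\prod_{k,j}(x_k+y_j).
$$

The smallest cases can be evaluated by expanding the polynomials. At $n=4$, (5.4) gives $\nu=4$. This agrees with [6], where four of the eight singlet zero modes have equal second and third parities, and the mirror exchanges the other four in pairs. At $n=2$, (5.3) gives $\nu=12$, and deleting the minus sign in its first factor gives the known total of 140 singlets.

### 5.4 Large $n$

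Set $\Pi_*=2^{-n^3/2}$ in the colored model and $\Pi_*=1$ in the uncolored one. Appendices A and B prove that $|\Pi|\le\Pi_*$, and that
$$
\int u\,\Pi\,d\lambda\ \ge\ \Pi_*\,e^{-O(m^2\log m)} \tag{5.5}
$$
for large $m$, with $m$ even in the uncolored case. Since $|u|\le e^{O(m^2)}$ and $\log C_m=O(m^2)$, we conclude that
$$
\log_2\nu=\tfrac32n^3+O(n^2\log n)\ \ \text{(colored)},\qquad \log_2\nu=\tfrac14n^3+O(n^2\log n)\ \ \text{(uncolored)}.
$$
This proves the two statements at the start of the section.

There is a consequence for the spectral form factor. On a space of dimension $D$ with level multiplicities $d_E$, the infinite time average of $|\mathrm{Tr}\,e^{-iHt}|^2/D^2$ is $\sum_Ed_E^2/D^2$. For a nondegenerate spectrum this plateau is $1/D$. The gauged Gurau-Witten model has $D\le2^{2n^3}$. For large even $n$, its zero modes alone therefore raise the infinite temperature plateau above $1/D$ by a factor of at least $2^{n^3-O(n^2\log n)}$.

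| $n$ (mod 4) | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Is $E=0$ a level? | yes | yes | yes | no |
| Zero modes, at least | $2^{n^3/4}$ | $2^{n^3/8-O(n^2)}$ | $2^{n^3/4}$ | none |
| Singlet index, large $n$ | $2^{n^3/4+O(n^2\log n)}$ | n/a | $0$ | n/a |

*Table 1: The uncolored model with $d=3$. Odd $n\geq 3$ has no singlets [8].*

| $n$ (mod 2) | 0 | 1 |
|---|---|---|
| Is $E=0$ a level? | yes | no |
| Zero modes, at least | $2^{dn^d/2}$ | none |
| Singlet index, $d=3$ and large $n$ | $2^{3n^3/2+O(n^2\log n)}$ | n/a |

*Table 2: The Gurau-Witten model with odd $d\ge3$.*

## 6 Conclusions

We set out to decide when the center of the spectral mirror is a level, and Tables 1 and 2 answer this for all $n$. The accidental degeneracies seen in [3, 4] also persist. For every large $n$, the uncolored model has a level at $0$ or $\pm1$ containing exponentially many multiplets.

Our counts of zero modes are lower bounds, and we have not proved matching upper bounds. The colored $n=2$ singlets, with index 12 and 50 zero modes, show that the index need not be saturated. We have also not decided whether the uncolored model has singlet zero modes for $n=6,10,\dots$, where the index vanishes.

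In other chiral systems, an exponentially large index comes with a gap around zero energy that is much larger than the level spacing [11, 12]. It would be interesting to know whether the gauged tensor models have such a gap.

## A Maxima of the Integrands

The integration variables come in *families* of size $m$: the two families $x,y$ in the uncolored model, and the six families $t^{AB}$ in the colored one. In the uncolored model define
$$
\Phi(x,y,y',y'')=F(\xi,y,y')F(\xi,y,y'')F(\xi,y',y''),\qquad \xi=1-2x^2 .
$$
In the colored model let $\Phi=F_0F_1F_2F_3$ be the product of the four factors in (5.3), with one variable for each edge $AB$ of the tetrahedron. We determine the set $\mathcal M$ on which $|\Phi|$ is maximal, with all arguments in $[-1,1]$.

The identities
$$
4F=(z+xy)^2-(1-x^2)(1-y^2)=(1+xyz)^2-(1-x^2)(1-y^2)-(1-x^2y^2)(1-z^2)
$$
give
$$
-(1-x^2)(1-y^2)\le4F\le(1+xyz)^2 . \tag{A.1}
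$$
In particular $4|F|\le(1+|x|)^2$, and likewise for $y$ and $z$. Also $|F|\le1$, with equality exactly when $xyz=1$.

**Uncolored model.** Here $|\Phi|\le1$, with equality exactly when $\xi yy'=\xi yy''=\xi y'y''=1$. Multiplying these gives $\xi=1$. Hence $\mathcal M=\{(0,1,1,1),\,(0,-1,-1,-1)\}$.

**Colored model.** Suppose first that some $F_A<0$. Let $x,y$ be the variables on two edges at $A$. Apply the lower bound in (A.1) at $A$, and the bound on $|F|$ at the other ends of these two edges. Since $(1-x^2)(1+|x|)^2/4\le27/64$, we get
$$
|\Phi|\le\tfrac14(27/64)^2<1/16 .
$$

Now suppose that all $F_A\ge0$. Let $\pi_A$ be the product of the three arguments of $F_A$, including the minus sign when $A=0$. Each edge meets two vertices, so $\pi_0\pi_1\pi_2\pi_3\le0$ and some $\pi_A\le0$. Let $a,b,c$ be the absolute values of the variables at that vertex. Using (A.1), and the inequality $(1+a)(1+b)\le2(1+ab)$ twice,
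$$
\sqrt\Phi\le\frac{1-abc}2\cdot\frac{(1+a)(1+b)(1+c)}8\le\frac{1-(abc)^2}4\le\frac14 .
$$
Equality forces $(a,b,c)=(0,1,1)$ up to order. If $AB$ is the vanishing edge, it also forces $F_C=F_D=1$ at the other two vertices. Conversely, these conditions give $F_A=F_B=1/4$.

So $\max|\Phi|=1/16$. The set $\mathcal M$ consists of the points where one edge $AB$ carries $0$, the other five carry $\pm1$, and $\pi_C=\pi_D=1$.

In both models, the points of $\mathcal M$ have coordinates in $\{-1,0,1\}$, and no two of them differ in exactly one coordinate.

Finally, let the arguments of $\Phi$ run over all members of their families, with three distinct $y$ indices in the uncolored case. Counting how often each factor of $\Pi$ occurs gives
$$
\prod\frac{|\Phi|}{\max|\Phi|}=\Big(\frac{|\Pi|}{\Pi_*}\Big)^{\ell},\qquad \ell=m^3\ \text{(colored)},\quad \ell=6(m-2)\ \text{(uncolored)}. \tag{A.2}
$$
In particular $|\Pi|\le\Pi_*$ for $m\ge3$.

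## B Absence of Cancellations

We prove (5.5). Write $w=u\Pi$ and $Z=\int|w|\,d\lambda$. We bound $Z$ from below, and show that the region $w<0$ carries a vanishing fraction of it. All constants are independent of $m$.

Each $p\in\mathcal M$ assigns a *target* value to each family. With all variables at their targets, every factor of $\Pi$ is $1$ or $1/4$, and $\Pi=\Pi_*$. In the uncolored model the factors $x_k+y_j$ then have a common value $\pm1$, and their number $m^2$ is even. So there is an $r\in(0,1/2)$ such that $w\ge0$ whenever, for some $p$, all variables are within $r$ of their targets.

### B.1 A lower bound on $Z$

Fix $p$. Restrict the $i$-th variable of each family to an interval at distance between $2i/m^2$ and $(2i+1)/m^2$ from its target. Each of the $O(m^3)$ factors of $\Pi$ is then within $O(1/m)$ of its target value, so $\Pi\ge\Pi_*e^{-O(m^2)}$.

Variables in one family are at least $m^{-2}$ apart, so $|u|\ge e^{-O(m^2\log m)}$. The region has measure at least $(\pi m^2)^{-6m}$. Therefore
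$$
Z\ge\Pi_*\,e^{-O(m^2\log m)} . \tag{B.1}
$$

### B.2 One variable far from its target

Fix $p$, and a variable $t$ with target $t_*$. We group the factors of $\Pi$ that contain $t$ into *blocks*. In the uncolored model a block is a single factor. In the colored model $t$ occurs in $m^2$ factors at each end of its edge, labeled by the two remaining indices, and a block is the product of the two factors with the same label.

There are at least $m^2/3$ blocks. Each has degree at most four in $t$, and any other variable occurs in at most $m$ of them. With the other variables at their targets, Appendix A shows that a block is a positive multiple of
$$
(1-t^2)^2\quad\text{if }t_*=0,
$$
and of
$$
(1+t_*t)^2,\qquad t^2(1+t_*t)^2\qquad\text{or}\qquad(1+t_*t)^4\qquad\text{if }t_*=\pm1 .
$$
Each of these has a unique maximum on $[-1,1]$, at $t_*$. By continuity there are $\delta\in(0,r)$ and $\kappa\in(0,1)$ with the following property. If the other arguments of a block $b$ are within $\delta$ of their targets, then
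$$
|b(t)|\le\kappa\,|b(t')|\qquad\text{whenever }|t-t_*|>r\text{ and }|t'-t_*|\le\delta . \tag{B.2}
$$
We call such a block *good*.

Let $I=[t_*-\delta,t_*+\delta]\cap[-1,1]$, and let $\langle\cdot\rangle_I$ be the $\lambda$-average over $I$. There is a constant $\Lambda\geq 1$, depending only on $\delta$, such that every polynomial $P$ satisfies
$$
\sup_{[-1,1]}|P|\le\Lambda^{\deg P}\,\langle|P|\rangle_I . \tag{B.3}
$$
Indeed, the function $z\mapsto\log\sup_{t\in[-1,1]}|t-z|-\langle\log|t-z|\rangle_I$ is continuous on $\mathbb C$ and tends to zero at infinity, so it is bounded. Summing over the roots of $P$ and applying Jensen's inequality gives (B.3).

Choose $\eta\in(0,1/3)$ so small that $\Lambda^{4\eta}\kappa^{1/3-\eta}<1$. Let $\mathcal E_p$ be the set of configurations in which at most $\eta m$ variables are farther than $\delta$ from their targets.

Hold all variables except $t$ fixed, with at most $\eta m$ of them farther than $\delta$ from their targets. At most $\eta m^2$ blocks then fail to be good, and $u$ has degree at most $4m$ in $t$. So $w$ is a product of at least $(1/3-\eta)m^2$ good blocks and a polynomial in $t$ of degree at most $4\eta m^2+4m$. For $|t-t_*|>r$ and large $m$, (B.2) and (B.3) give
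$$
|w(t)|\le\Lambda^{4\eta m^2+4m}\,\kappa^{(1/3-\eta)m^2}\,\langle|w|\rangle_I\le e^{-cm^2}\int|w(t')|\,d\lambda(t')
$$
with $c>0$. Now integrate over $t$ and the other variables, and sum over the at most $6m$ choices of $t$ and the finitely many $p$. A point of $\mathcal E_p$ with $w<0$ must have some variable farther than $r$ from its target. Hence
$$
\int_{\{w<0\}\cap\,\bigcup_p\mathcal E_p}|w|\,d\lambda\le O(m)\,e^{-cm^2}Z . \tag{B.4}
$$

### B.3 Many variables far from their targets

Given a configuration, label each variable by the point of $\{-1,0,1\}$ within $\delta$ of it, or by a fourth symbol if there is none. Draw the arguments of $\Phi$ independently and uniformly from their families. Put $\epsilon=\eta/(6\cdot4^6)$.

Suppose that the resulting tuple of labels lies outside $\mathcal M$ with probability less than $\epsilon$. Choose a most frequent label in each family. The tuple $p$ formed from these has probability at least $4^{-6}>\epsilon$, so $p\in\mathcal M$. Changing exactly one coordinate of $p$ takes it out of $\mathcal M$. So in each family, the fraction of variables with any other label is less than $4^5\epsilon$. The configuration therefore belongs to $\mathcal E_p$.

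Consequently, outside $\bigcup_p\mathcal E_p$, at least a fraction $\epsilon$ of the tuples are farther than $\delta$ from $\mathcal M$ in the maximum norm. On these tuples $|\Phi|/\max|\Phi|$ is bounded away from one, by compactness. Requiring distinct $y$ indices discards only a fraction $O(1/m)$ of the tuples.

The number of factors in (A.2) is of order $\ell m^3$. It follows that $|\Pi|\le\Pi_*e^{-c'm^3}$ outside $\bigcup_p\mathcal E_p$, with $c'>0$. Since $|u|\le e^{O(m^2)}$, (B.1) shows that this region contributes $o(Z)$.

Combining this with (B.4) gives $\int w\,d\lambda=(1-o(1))Z$, and (5.5) follows from (B.1).

## References

[1] E. Witten, "An SYK-Like Model Without Disorder," arXiv:1610.09758.

[2] I. R. Klebanov and G. Tarnopolsky, "Uncolored Random Tensors, Melon Diagrams, and the SYK Models," arXiv:1611.08915.

[3] C. Krishnan, S. Sanyal and P. N. Bala Subramanian, "Quantum Chaos and Holographic Tensor Models," arXiv:1612.06330.

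[4] C. Krishnan, K. V. P. Kumar and S. Sanyal, "Random Matrices and Holographic Tensor Models," arXiv:1703.08155.

[5] C. Krishnan and K. V. P. Kumar, "Exact Solution of a Strongly Coupled Gauge Theory in 0+1 Dimensions," arXiv:1802.02502.

[6] K. Pakrouski, I. R. Klebanov, F. Popov and G. Tarnopolsky, "Spectrum of Majorana Quantum Mechanics with $O(4)^3$ Symmetry," arXiv:1808.07455.

[7] C. Krishnan and K. V. P. Kumar, "Towards a Finite-$N$ Hologram," arXiv:1706.05364.

[8] I. R. Klebanov, A. Milekhin, F. Popov and G. Tarnopolsky, "Spectra of Eigenstates in Fermionic Tensor Quantum Mechanics," arXiv:1802.10263.

[9] M. Schecter and T. Iadecola, "Many-Body Spectral Reflection Symmetry and Protected Infinite-Temperature Degeneracy," arXiv:1801.03101.

[10] J. Kim, I. R. Klebanov, G. Tarnopolsky and W. Zhao, "Symmetry Breaking in Coupled SYK or Tensor Models," arXiv:1902.02287, Appendix B.

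[11] K. Kawabata, K. Guan and H. Katsura, "Chiral quantum chaos around exponentially many zero modes in the quantum breakdown model," arXiv:2609.39404.

[12] C. Jonay, K. W. Kim, F. Pollmann and A. Altland, "Macroscopic Zero-Mode Manifold Isolated by Quantum Chaos," arXiv:2607.09504.
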